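# A Short Convergence Proof for the Maximum Weighted Residual Extended Kaczmarz Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—The maximum weighted residual extended Kaczmarz (MWREK) method is a deterministic row-action solver for least-squares problems. In this paper, we derive the error estimate of Zhao, Wu, and Liu for this method from one inequality for a perturbed greedy projection, which covers both the column step and the row step. The estimate is false as printed, and we prove it after correcting three misprints. The result holds for every parameter $\alpha\in(0,1)$, for matrices of rank at least two without zero rows or columns, and for the usual starting vectors. In rank one the method is exact after one iteration. Our argument also closes a gap in the original proof. Three small examples explain the corrections.**

***Index Terms*—row-action, extended Kaczmarz method, maximum weighted residual, linear convergence.**

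## I. Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and let $x^*=A^\dagger b$ be the minimum-norm least-squares solution of $Ax=b$. Write $b=b_R+b_N$, where $b_R=Ax^*$ lies in the range $\mathcal R(A)$ and $A^Tb_N=0$.

The Kaczmarz method [1] projects onto one equation at a time, and it need not approach $x^*$ when $b_N\ne0$. Popa [2] therefore added a second sequence, which converges to $z^*=b_N$. Zouzias and Freris [3] randomized this scheme, and Du [4] analyzed it in the order

$$
\begin{cases}
z^{(k+1)}=z^{(k)}-\dfrac{A_{j_k}^Tz^{(k)}}{\|A_{j_k}\|^2}A_{j_k},\\[3mm]
x^{(k+1)}=x^{(k)}+\dfrac{b_{i_k}-z^{(k+1)}_{i_k}-a_{i_k}^Tx^{(k)}}{\|a_{i_k}\|^2}a_{i_k},
\end{cases}\tag{1}
$$

where $a_i^T$ is the $i$th row of $A$ and $A_j$ is its $j$th column.

The indices can also be chosen greedily. For consistent systems, the maximum weighted residual rule goes back to McCormick [5]. Its rate was estimated by Du and Gao [6], who, like Bai and Wu [7], exploit the fact that the equation just used has zero residual. For inconsistent systems, the unweighted maximal residual rule was studied by Petra and Popa [8], Popa [9], Xiao, Yin, and Zheng [10], and Mustafa and Saha [11]. Bao et al. [12] considered a maximum-distance variant. Zhao, Wu, and Liu [13] applied the weighted rule to both lines of (1) and called the result the MWREK method. Their main result, [13, Theorem 3], is the subject of this paper.

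The difficulty is that the row is selected from a residual contaminated by the error in $z^{(k+1)}$. The proofs in [10] and [13] pass from the error to the squared residual and back, using a weighted Young inequality each time. This inequality is credited in [10] to [9], and Haddock and Needell [14] make a similar passage with fixed weights. Zhang, Xiao, and Li [15, Theorem 2.4] give a short argument for a related method. However, their step (2.23) takes the selected row to be greedy for the unperturbed system $Ax=b_R$, which MWREK does not guarantee.

We bound the selected component of the error directly by the triangle inequality, and we square only once. The resulting lemma replaces the two Young steps and the four separate averaging arguments in the proofs of [13, Theorems 1 and 3]. It also gives constants smaller by the factor $1+\alpha$, and this margin absorbs a term that the proof in [13] omits. The estimate in [13] is false as printed, so we prove it with three misprints corrected, under the assumptions stated below.

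The ingredients are known. The Pythagorean identity for a perturbed projection appears in [16], [3], and [8]. A triangle inequality comparing the perturbed and unperturbed residuals is used, without a rate, in the proof of [8, Theorem 4.3]. The removal of the previous index comes from [6], [7]. Our contribution is their combination in Lemma 1 and the treatment of the previous row in Theorem 2.

Section II proves the lemma and applies it to the column iteration. Section III treats the MWREK method, Section IV gives the examples, and Section V concludes.

Throughout, $A$ has no zero row or column, so that the selection rules are defined. Ties are broken arbitrarily. The starting vectors satisfy $x^{(0)}\in\mathcal R(A^T)$ and $z^{(0)}\in b+\mathcal R(A)$. By (1), the errors then satisfy

$$
\widehat e^{(k)}:=x^{(k)}-x^*\in\mathcal R(A^T),\qquad \widetilde e^{(k)}:=z^{(k)}-z^*\in\mathcal R(A).
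$$

We write $E_k=\|\widehat e^{(k)}\|^2$ and $F_k=\|\widetilde e^{(k)}\|^2$. If $\sigma$ is the smallest nonzero singular value of $A$, then

$$
\|A\widehat e^{(k)}\|^2\ge\sigma^2E_k,\qquad \|A^T\widetilde e^{(k)}\|^2\ge\sigma^2F_k.\tag{2}
$$

The parameters in Table I are numbered as in [13].

TABLE I. PARAMETERS, WITH $\alpha\in(0,1)$.

| Norms | Sums | Factors | Factors depending on $\alpha$ |
|---|---|---|---|
| $\eta_1=\min_i\lVert a_i\rVert^2$ | $\theta_1=\lVert A\rVert_F^2$ | $\rho_1=1-\sigma^2/\theta_1$ | $\rho_{1,\alpha}=1-\alpha^2\sigma^2/\theta_4$ |
| $\eta_2=\max_i\lVert a_i\rVert^2$ | $\theta_2=\theta_1-\eta_1$ | $\rho_2=1-\sigma^2/\theta_2$ | $\rho_{2,\alpha}=1-\alpha^2\sigma^2/\theta_1$ |
| $\eta_3=\min_j\lVert A_j\rVert^2$ | $\theta_3=\theta_1-\eta_3$ | $\rho_3=1-\sigma^2/\theta_3$ | $\rho_{3,\alpha}=1-\alpha^2\sigma^2/\theta_2$ |
| | $\theta_4=m\eta_2$ | | |

If $A$ has rank one, then (1) gives $z^{(1)}=z^*$ and $x^{(1)}=x^*$, and nothing remains to be estimated. We therefore assume $\operatorname{rank}A\ge2$. Each of $\sigma^2$, $\eta_1$, and $\eta_3$ is then the smallest of at least two numbers with sum $\theta_1$, so each is at most $\theta_1/2$. Hence

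$$
\theta_2\ge\eta_1,\qquad \rho_3\ge0,\qquad \rho_{3,\alpha}\ge1-\alpha^2.\tag{3}
$$

## II. A Greedy Projection and the Orthogonal Projection Method

Both lines of (1) will be instances of the following step. The vector $e$ is the current error, and $g$ is the error in the right-hand side.

*Lemma 1:* Let $M$ be a matrix with nonzero rows $w_q^T$, and put $\eta=\min_q\|w_q\|^2$. Given vectors $e$ and $g$, let $i$ maximize $|w_q^Te+g_q|/\|w_q\|$ over $q$, and set

$$
e^+=e-\frac{w_i^Te+g_i}{\|w_i\|^2}\,w_i,\qquad\text{so that}\quad w_i^Te^+=-g_i.\tag{4}
$$

Let $M_S$ consist of any nonempty set $S$ of rows of $M$, and let $\theta\ge\|M_S\|_F^2$. Then, for every $\alpha\in(0,1)$,

$$
\|e^+\|^2\le\|e\|^2-\frac{\alpha^2}{\theta}\|M_Se\|^2+\frac1{1-\alpha^2}\left(\frac1\eta+\frac{\alpha^2}\theta\right)\|g\|^2.\tag{5}
$$

*Proof.* Put $u=|w_i^Te|/\|w_i\|$ and $v=|g_i|/\|w_i\|$. The step changes only the component of $e$ along $w_i$, whose length goes from $u$ to $v$. Thus

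$$
\|e^+\|^2=\|e\|^2-u^2+v^2.\tag{6}
$$

Let $\bar g$ be $g$ with its $i$th entry set to zero. For every $q$,

$$
|w_q^Te|\le(u+v)\|w_q\|+|\bar g_q|.
$$

This is trivial for $q=i$, and for $q\ne i$ it follows from the choice of $i$. Taking Euclidean norms over $q\in S$ and using the Cauchy–Schwarz inequality, we get

$$
\frac{\|M_Se\|}{\sqrt\theta}\le u+\frac{|g_i|}{\sqrt\eta}+\frac{\|\bar g\|}{\sqrt\theta}\le u+\left(\frac1\eta+\frac1\theta\right)^{1/2}\|g\|.
$$

Young's inequality $\alpha^2(u+t)^2\le u^2+\frac{\alpha^2}{1-\alpha^2}t^2$ turns this into

$$
u^2\ge\frac{\alpha^2}{\theta}\|M_Se\|^2-\frac{\alpha^2}{1-\alpha^2}\left(\frac1\eta+\frac1\theta\right)\|g\|^2.
$$

Inserting this and $v^2\le\|g\|^2/\eta$ into (6) gives (5). □

The column iteration is called the maximum weighted residual orthogonal projection (MWROP) method in [13].

**Algorithm 1** (MWROP). For $k=0,1,\dots$, choose $j_k$ maximizing $|A_j^Tz^{(k)}|/\|A_j\|$ and apply the first line of (1).

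Its rate, which is [13, Theorem 1], is the unperturbed case of the lemma.

*Theorem 1:* Under the assumptions of Section I, Algorithm 1 satisfies

$$
F_{k+1}\le\rho_3^k\rho_1F_0,\qquad k\ge0.\tag{7}
$$

*Proof.* Since $A^Tz^*=0$, the step from $\widetilde e^{(k)}$ to $\widetilde e^{(k+1)}$ is (4) with $M=A^T$ and $g=0$. We may therefore let $\alpha\to1$ in (5). For $k=0$, take all rows of $A^T$ and $\theta=\theta_1$. For $k\ge1$, omit row $j_{k-1}$, which is orthogonal to $\widetilde e^{(k)}$ by (4), and take $\theta=\theta_3$. By (2), we obtain $F_1\le\rho_1F_0$ and $F_{k+1}\le\rho_3F_k$. □

## III. The Maximum Weighted Residual Extended Kaczmarz Method

**Algorithm 2** (MWREK). For $k=0,1,\dots$, compute $z^{(k+1)}$ by Algorithm 1. Then choose $i_k$ maximizing $|b_i-z_i^{(k+1)}-a_i^Tx^{(k)}|/\|a_i\|$ and apply the second line of (1).

As printed, [13, Theorem 3] asserts for inconsistent systems that $E_1\le\bar c:=\rho_{2,\alpha}E_0+\widetilde c_1\rho_1F_0$ and that, for $k\ge1$,

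$$
E_{k+1}\le\bar c\,\rho_{3,\alpha}^kE_0+\widetilde c_2\rho_1\sum_{\ell=0}^k\rho_{1,\alpha}^\ell\rho_2^{k+1-\ell}F_0,\tag{8}
$$

where $\widetilde c_s=(1/\theta_2+\alpha^2/\theta_s)/(1-\alpha)$ for $s=1,2$. We make three corrections.

- **(a)** The summand $1/\theta_2$ in $\widetilde c_s$ becomes $1/\eta_1$, as in one line of the original proof. Without this change, the bound on $E_1$ is false (Example 1).
- **(b)** The factor $E_0$ in (8), which is already contained in $\bar c$, is deleted. Without this change, (8) is false (Example 2).
- **(c)** The factor $\rho_2$ becomes $\rho_3$. It enters the original proof through the estimate (7), where the factor is $\rho_3$ (see also Example 3).

From now on,

$$
\widetilde c_s=\frac1{1-\alpha}\left(\frac1{\eta_1}+\frac{\alpha^2}{\theta_s}\right),\qquad \bar c=\rho_{2,\alpha}E_0+\widetilde c_1\rho_1F_0.
$$

Theorem 2 is the estimate that results from unrolling the final recursion of [13] with these corrections. The sum printed in (8) is indexed differently, and Corollary 1 covers that form as well.

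*Theorem 2:* Let $A$ have rank at least two and no zero row or column. Let $b\in\mathbb R^m$, $x^{(0)}\in\mathcal R(A^T)$, and $z^{(0)}\in b+\mathcal R(A)$. For every $\alpha\in(0,1)$, Algorithm 2 satisfies $E_1\le\bar c$ and

$$
E_{k+1}\le\bar c\,\rho_{3,\alpha}^k+\widetilde c_2\rho_1\sum_{\ell=0}^{k-1}\rho_{3,\alpha}^\ell\,\rho_3^{k-\ell}F_0,\qquad k\ge1.\tag{9}
$$

*Proof.* Since $b-z^{(k+1)}-Ax^{(k)}=-(A\widehat e^{(k)}+\widetilde e^{(k+1)})$, the step from $\widehat e^{(k)}$ to $\widehat e^{(k+1)}$ is (4) with $M=A$ and $g=\widetilde e^{(k+1)}$. For $\theta=\theta_s$, the coefficient of $\|g\|^2$ in (5) is $c_s:=\widetilde c_s/(1+\alpha)$.

For $k=0$, take all rows and $\theta=\theta_1$. For $k\ge1$, omit row $p=i_{k-1}$ and take $\theta=\theta_2$. By (4), we have $a_p^T\widehat e^{(k)}=-\widetilde e_p^{(k)}$, so $\|A_S\widehat e^{(k)}\|^2\ge\sigma^2E_k-F_k$. Hence

$$
E_1\le\rho_{2,\alpha}E_0+c_1F_1,\qquad E_{k+1}\le\rho_{3,\alpha}E_k+\frac{\alpha^2}{\theta_2}F_k+c_2F_{k+1}.\tag{10}
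$$

Put $\lambda=\alpha^2/(\rho_{3,\alpha}\theta_2)$ and $V_k=E_k+\lambda F_k$. By (3),

$$
\lambda\le\frac{\alpha}{(1-\alpha^2)\eta_1}\le\alpha c_s,
$$

so $c_s+\lambda\le\widetilde c_s$ for $s=1,2$. Therefore (10) and (7) give

$$
V_1\le\bar c,\qquad V_{k+1}\le\rho_{3,\alpha}V_k+\widetilde c_2\rho_3^k\rho_1F_0.
$$

Unrolling this recursion and using $E_k\le V_k$ completes the proof. □

*Corollary 1:* If, in addition, $Ax=b$ is inconsistent, then (8) holds with corrections (a)–(c). That is,

$$
E_{k+1}\le\bar c\,\rho_{3,\alpha}^k+\widetilde c_2\rho_1\sum_{\ell=0}^{k}\rho_{1,\alpha}^\ell\,\rho_3^{k+1-\ell}F_0,\qquad k\ge1.\tag{11}
$$

*Proof.* Put $\tau=\rho_{1,\alpha}$. Since $\theta_4\ge\theta_1\ge2\sigma^2$, we have $\tau\ge\rho_{3,\alpha}$ and $\tau\ge1-\alpha^2/2\ge1/2$. Unrolling (10) gives

$$
E_{k+1}\le\rho_{3,\alpha}^kV_1+\left(c_2+\frac{\alpha^2}{\tau\theta_2}\right)\sum_{j=2}^{k+1}\tau^{k+1-j}F_j.
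$$

Inconsistency forces $m>\operatorname{rank}A\ge2$, so $\theta_2\ge2\eta_1$. Thus $(1-\alpha^2)c_2\theta_2\ge2+\alpha^2\ge3\alpha$, and

$$
c_2+\frac{\alpha^2}{\tau\theta_2}\le\left(1+\tfrac23\alpha(1-\alpha^2)\right)c_2\le\left(1-\tfrac{\alpha^2}2\right)(1+\alpha)c_2\le\tau\widetilde c_2.
$$

The two middle expressions differ by $\alpha(1-\alpha)(2-\alpha)c_2/6\ge0$. Now use $V_1\le\bar c$ and (7), and set $\ell=k+2-j$. □

*Remark 1:* For $k\ge1$, the proof in [13] drops entry $i_{k-1}$ of $b-z^{(k+1)}-Ax^{(k)}$ as though it were zero. That entry equals $z^{(k)}_{i_{k-1}}-z^{(k+1)}_{i_{k-1}}$, and in Example 1 it is the only nonzero one. In our proof the previous row contributes the term $\alpha^2F_k/\theta_2$ in (10), which is absorbed by the margin $\widetilde c_s-c_s=\alpha c_s$.

*Remark 2:* By (9),

$$
E_{k+1}\le(\bar c+k\widetilde c_2\rho_1F_0)\max\{\rho_{3,\alpha},\rho_3\}^k,
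$$

so $x^{(k)}$ converges linearly to $x^*$. The iterates do not depend on $\alpha$. Taking $k$th roots and then letting $\alpha\to1$ gives $\limsup_kE_k^{1/k}\le\max\{\rho_2,\rho_3\}$.

## IV. Examples

The following exact computations concern corrections (a)–(c). They are not used in the proofs.

*Example 1:* For $L\ge1$, consider the inconsistent system with

$$
A=\begin{bmatrix}1&0\\0&L\\0&L\end{bmatrix},\qquad b=\begin{bmatrix}1\\2\\0\end{bmatrix}.
$$

Here $x^*=(1,1/L)^T$ and $z^*=(0,1,-1)^T$. Start from $x^{(0)}=x^*$ and $z^{(0)}=b$, so that $E_0=0$ and $F_0=3$. The method selects $j_0=2$ and $i_0=1$, giving $z^{(1)}=(1,1,-1)^T$ and $x^{(1)}=(0,1/L)^T$. Hence $E_1=1$.

Since $\theta_2=2L^2$, the printed bound on $E_1$ is at most $3/((1-\alpha)L^2)$. For each $\alpha$, it fails once $L$ is large. In the next iteration $z^{(2)}=z^*$, and $b-z^{(2)}-Ax^{(1)}=(1,0,0)^T$ is supported on row $i_0$, as stated in Remark 1.

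*Example 2:* Let $A$ consist of two copies of the $3\times3$ identity matrix, one above the other, and let $b\notin\mathcal R(A)$. Take $z^{(0)}=z^*$ and $\widehat e^{(0)}=t(1,1,1)^T$. Each row step sets one coordinate of the error to zero, so $E_2=t^2$. The right-hand side of (8) with $k=1$ is at most $E_0^2=9t^4$. Thus (8) fails for every $\alpha$ when $0<t<1/3$.

*Example 3:* Let

$$
A=\begin{bmatrix}1&2&2\\2&1&-2\end{bmatrix},\qquad b=z^{(0)}=\begin{bmatrix}1\\0\end{bmatrix},\qquad x^{(0)}=0.
$$

Then $z^*=0$ and $\sigma^2=\theta_2=9$, so $\rho_2=0$ and $\rho_{3,\alpha}=1-\alpha^2$. With $\rho_2$ in place of $\rho_3$, either (9) or (11) would give $E_3\le\bar c(1-\alpha^2)^2$. This bound tends to zero as $\alpha\to1$.

However, $z^{(0)}$ is parallel to no column, no two columns are orthogonal, and no column has a zero entry. By induction, each $z^{(k)}$ with $k\ge1$ is nonzero and orthogonal to a column, so it has no zero entry. By (4), $a_{i_2}^T\widehat e^{(3)}=-z^{(3)}_{i_2}\ne0$, and therefore $E_3>0$.

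This system is consistent, so the example shows only that $\rho_2$ cannot be kept for arbitrary $b$. If $\eta_1\le\eta_3$, then $\rho_3\le\rho_2$, and (11) implies the version with $\rho_2$. We make no claim about that version for inconsistent systems with $\eta_1>\eta_3$.

## V. Conclusions

One inequality for a perturbed greedy projection controls both halves of the MWREK iteration. Without perturbation, it gives the rate of the column iteration. With the column error as the perturbation, it gives the estimate of [13], with three misprints corrected, for matrices of rank at least two without zero rows or columns. The previously selected row need not have zero residual, but its contribution fits within the corrected constants.
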